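# Arbitrary error dynamics under funnel control with internal models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Funnel control with an internal model achieves asymptotic tracking for linear minimum phase systems if the lower bound on its gain is large enough. We ask what the error can do if one only knows that every value of the gain, when frozen, gives exponential tracking. Fix the controller, with a funnel of finite initial width, as well as the reference, an accuracy and a Lipschitz constant. We construct a single plant with this frozen-gain property whose normalized error, as the initial state varies, approximates *every* signal in the unit ball with that Lipschitz constant. The approximation holds for all time, in local mean and up to a time change with rate close to one. Likewise, any differential equation with a trapping region is approximately simulated by some such plant, from open sets of initial states. In particular, an offset can persist despite an integrator in the internal model. The plants depend on the controller and have very high order.

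## I. Introduction

Funnel control goes back to Ilchmann, Ryan and Sangwin [1]; see [2] for a survey. It keeps the tracking error in a prescribed region and needs only structural information about the plant, but it leaves open how the error moves inside that region. Convergence can be enforced by letting the funnel close [3]–[5]. Berger, Hackl and Trenn [6] keep the funnel open and add an internal model of the reference. Their gain takes values in $[k_r,\infty)$, and they prove asymptotic tracking when $k_r$ exceeds a threshold that depends on the plant.

A natural way to select $k_r$ is the root locus: make the linear servo loop stable for every constant gain in $[k_r,\infty)$. In this paper we ask which error evolutions remain possible after this choice. We show that, in an approximate sense, all of them do. The closed loop can simulate a prescribed differential equation for all time (Theorem 4.1). One closed loop can even reproduce all signals in the funnel with a given Lipschitz constant, up to a small time change (Theorem 4.2). Both results hold for every relative degree, number of inputs, internal model and choice of gains. They concern the auxiliary error that drives the gain, in local mean. For relative degree at least two they yield uniform estimates for the tracking error.

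For a single input and a constant funnel, stability for all frozen gains is the hypothesis of Kalman's conjecture. Periodic counterexamples to that conjecture are classical [7]–[9], chaotic ones have been found numerically [10], and a discrete-time example has a computer-assisted horseshoe proof [11]. Chaos is also known in adaptive control [12]. These works exhibit particular motions of particular systems. Here both the nonlinearity and the motion are prescribed in advance.

Arbitrary dynamics have been realized in networks with many nonlinear units [13], [14], and such networks have been folded into one nonlinear node by time multiplexing with modulated signals [15], [16]. No frozen-gain stability is required there. We borrow the multiplexing idea, together with Amari's stationary pulse [17] and Branicky's two-phase iteration of a map [18]. Our plant is time-invariant, so the loop has to sustain the multiplexing itself. The main new device is a filter with Rudin–Shapiro signs [19], which makes all frozen loops stable and has almost no effect on the sparse signals that the funnel controller produces. We know of no earlier universality result under Kalman's hypothesis.

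### A. System class

The plants have the form
$$\dot x=Ax+Bu,\quad x(0)=x^0,\qquad y=Cx,\tag{1}$$
with $u(t),y(t)\in\mathbb R^m$. As in [6], a plant belongs to $\Sigma_{m,r}$ if $CA^jB=0$ for $j\le r-2$, the matrix $\Gamma=CA^{r-1}B$ is positive definite, and
$$\det\begin{bmatrix}A-sI&B\\ C&0\end{bmatrix}\ne0\tag{2}$$
for $\operatorname{Re}s\ge0$.

### B. Controller

Let $\alpha,\beta$ be coprime monic real polynomials of equal degree, with $\beta$ Hurwitz. The reference $y_{\rm ref}$ lies in the space $\mathcal R(\alpha)$ of $\mathbb R^m$-valued solutions of $\alpha(\frac d{dt})y_{\rm ref}=0$. The internal model is a minimal realization
$$\dot z=\tilde Az+\tilde Bw,\quad z(0)=z^0,\qquad u=\tilde Cz+w\tag{3}$$
of $\frac\beta\alpha I$. In particular, $A_\beta:=\tilde A-\tilde B\tilde C$ is Hurwitz. With $e=y-y_{\rm ref}$ and $p_r(s)=(s+k_1)\cdots(s+k_{r-1})$, the controller of [6] is
$$e_r=p_r(\tfrac d{dt})e,\qquad k(t)=\frac{k_r}{1-\varphi^2\|e_r\|^2},\qquad w=-k(t)e_r.\tag{4}$$
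Here $k_1,\dots,k_r>0$, and $\varphi\in C^1$ is bounded, has bounded derivative and satisfies $\inf\varphi>0$. These are the funnels of [6] with $\varphi(0)>0$.

The data $m,r,k_1,\dots,k_r,\varphi,y_{\rm ref}$ and (3), including $z^0$, are arbitrary and fixed throughout. We write $\gamma=\dot\varphi/\varphi$ and call $v=\varphi e_r$ the *normalized error*.

**Definition 1.1.** A plant is *admissible* if it belongs to $\Sigma_{m,r}$, satisfies (2) at the roots of $\alpha$, and has the following property:

**(F)** For every constant $k\ge k_r$, the linear system (1), (3) with $w=-k\,p_r(\frac d{dt})y$ is exponentially stable.

The first two requirements are those of [6]. With (F), every frozen gain achieves exponential tracking.

### C. Class of error dynamics

Let $V:\mathbb R^d\to\mathbb R^d$ be continuous. An *$\varepsilon$-solution* is a $C^1$ function $\xi$, defined on an interval starting at $0$, with $\|\dot\xi-V(\xi)\|\le\varepsilon$.

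**Definition 1.2.** A *target* consists of $V$, a matrix $H\in\mathbb R^{m\times d}$ and compact sets $\mathcal X_0\subset\mathcal X\subset\mathbb R^d$ such that $\|H\xi\|<1$ on $\mathcal X$ and, for some $\varepsilon_0>0$, all $\varepsilon_0$-solutions starting in $\mathcal X_0$ stay in the interior of $\mathcal X$.

The last condition holds, for example, if $V$ points strictly inward on the smooth boundary of $\mathcal X$ and $\mathcal X_0$ lies in the interior.

We compare signals in the norm
$$\|g\|_*=\sup_{t\ge0}\int_t^{t+1}\|g(t')\|\,dt'.$$
For $r\ge2$, let $\bar e$ solve $p_r(\frac d{dt})\bar e=g/\varphi$ with the same initial values as $e$. Variation of constants gives
$$\|e^{(i)}-\bar e^{(i)}\|_\infty\le \text{const}\cdot\|v-g\|_*,\qquad i=0,\dots,r-2,\tag{5}$$
where the constant depends only on $k_1,\dots,k_{r-1}$ and $\inf\varphi$.

## II. Pulse models

Fix a target and $\varepsilon\in(0,\varepsilon_0]$. After scaling, the funnel controller will act like the dead zone
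$$D(\zeta)=(1-1/\|\zeta\|)_+\,\zeta,\qquad D(0)=0.$$
This map is odd, monotone and 1-Lipschitz. We use it on $\mathbb R^m$ and on $\mathbb R$, and denote the first unit vector of $\mathbb R^m$ by $\iota$.

The plant will contain a ring that rotates quickly past the nonlinearity. Most of the ring carries the value $H\xi$, which lies in the dead zone and provokes no reaction. A few pulses leave the dead zone and compute $V(\xi)$. In this section we design the averaged dynamics of the ring.

*Step 1: Homogeneous coordinates.* Normalization by $\varphi$ adds a term $\gamma X$ to the equation of each state $X$. To make this term harmless, write $X=X_0(1,\xi)\in\mathbb R^{1+d}$ and set $\hat H=[0,H]$,
$$\mathcal Y=\{X_0(1,\xi):|X_0-1|\le\kappa,\ \xi\in\mathcal X\},$$
$$F(X)=\kappa^{-1}(\|\gamma\|_\infty+1)(1-X_0)X+X_0\,(0,V(\xi)).$$
Choose $0<\kappa\le\min\{\varepsilon,1\}/2$ so that $\|\hat HX\|<1$ on $\mathcal Y$. Suppose that a $C^1$ curve $X$ in $\mathcal Y$ starts in $\{1\}\times\mathcal X_0$ and satisfies
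$$\|\dot X-\gamma X-F(X)\|\le\varepsilon_1.\tag{6}$$
At $X_0=1\pm\kappa$ we have $\pm\dot X_0\le\varepsilon_1-1/2$, and multiples of $X$ do not contribute to $\dot\xi$. We can therefore fix $\varepsilon_1>0$ so that $\xi$ is an $\varepsilon$-solution and $X$ stays in the interior of $\mathcal Y$. Moreover, $\|\hat HX-H\xi\|\le\varepsilon/2$.

*Step 2: A pulse.* Let $\chi(\theta)$ equal $1$ for $|\theta|\le5$, $-1$ for $5<|\theta|\le7$, and $0$ otherwise. Define
$$W(\theta)=\min\{1,(\tfrac{13}2-2|\theta|)_+\},\qquad U=\chi*W,\qquad S(a)=\tfrac72D(\tfrac27a)-\tfrac92D(\tfrac29a).$$
The function $S$ vanishes on $[-\frac72,\frac72]$, equals $1$ on $[\frac92,\infty)$, and is 1-Lipschitz. The function $U$ is the moving average, over intervals of length $\frac12$, of the even piecewise linear function that takes the values $6,6,2,-2,0$ at $0,2,4,8,10$ and vanishes beyond.

Put $\mathcal I=[-11,11]$ and $E_j=\{\theta:||\theta|-3|\le j/3\}$ for $j=1,2$. Then:

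- $U\in C^1$ is supported in $\mathcal I$, $-2\le U\le6$, and $U=6$ exactly for $|\theta|\le\frac74$;
- $U=10-2|\theta|$ on $E_2$, and $S(U)=W$;
- outside $E_1$, either $U\ge\frac{14}3$ or $|U|\le\frac{10}3$.

*Step 3: Units.* Put $\lambda_2=2\|\gamma\|_\infty+1$. Choose finitely many *units* $(a_j,\ell_j,b_j,c_j)$, with $a_j,b_j\in\mathbb R$ and $\ell_j,c_j\in\mathbb R^{1+d}$, such that for all $X\in\mathcal Y$:

- **(N1)** $|\ell_j^\top X|\le1/2$;
- **(N2)** $\sum_jb_jD(a_j\,\cdot)=S$, and $\ell_j=0$ whenever $b_j\ne0$;
- **(N3)** $\big\|\lambda_2\sum_jc_j\int_{\mathcal I}D(a_jU+\ell_j^\top X)\,d\theta-\lambda_2X-F(X)\big\|\le\varepsilon_1/2$;
- **(N4)** the units come in pairs with opposite $(a_j,\ell_j)$.

Two units with $a_j=\frac27,\frac29$ and $\ell_j=c_j=0$ give (N2). For (N3), recall that the functions $(\ell^\top X+b)_+$ span a dense subspace of $C(\mathcal Y)$ [20]. Since $U$ has a flat top,
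$$n\int_{\mathcal I}D\Big(\frac{1+b/n}6\,U+\frac{\ell^\top X}n\Big)d\theta\longrightarrow\frac72(\ell^\top X+b)_+\qquad(n\to\infty)$$
uniformly on $\mathcal Y$. This gives (N3) and (N1) with units for which $b_j=0$. For (N4), add partners with $b_j=c_j=0$.

*Step 4: Kernels.* Let $\eta>0$ be small, and put
$$\lambda_1=\eta^{-3},\quad J=\lceil\eta^{-3}\rceil,\quad R=\eta^{-6},\quad \Pi(\theta)=(1-|\theta|/R)_+.$$
Repeat each unit $J$ times and divide its $b_j,c_j$ by $J$. This preserves (N1)–(N4). Number the resulting units $1,\dots,q$, and set $\theta_j=4^jR$, $H_j=\iota\ell_j^\top-\hat H$, and
$$K_1^*=\sum_{i\ne j}\chi(\cdot-\theta_i+\theta_j)\,a_ib_j\,\iota\iota^\top,\qquad K_2^*=\sum_{i\ne j}\Pi(\cdot-\theta_i+\theta_j)\,H_ic_j\iota^\top.$$

Convolution with a Fejér kernel gives real $K_l^\circ$ with $\|K_l^\circ-K_l^*\|_{L^1(\mathbb R)}\le\eta^3$ whose Fourier transforms $\hat K_l^\circ$ vanish outside $[-2\pi N_0,2\pi N_0]$, for some $N_0\in\mathbb N$. Put
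$$\Lambda=\lambda_1\|K_1^\circ\|_{L^1}+\lambda_2\|K_2^\circ\|_{L^1},\qquad\rho=2\Lambda+1,\qquad\lambda_3=\lambda_2+4\rho\Lambda.$$

By [19] there are signs $\epsilon_n=\pm1$ with $|\sum_{n=1}^N\epsilon_ne^{\mathrm in\theta}|\le5\sqrt N$ for all $N$ and $\theta$. Set $\epsilon_{-n}=-\epsilon_n$. For $\Theta\in\mathbb N$ and $N=N_0\Theta$, define real kernels on $\mathbb T=\mathbb R/\Theta\mathbb Z$ by
$$K_l(\theta)=\frac1\Theta\sum_{1\le|n|\le N}K_{l,n}e^{2\pi\mathrm in\theta/\Theta},\qquad K_{l,n}=\begin{cases}\hat K_l^\circ(2\pi n/\Theta),&l=1,2,\\ \mathrm i\rho\epsilon_nI,&l=3.\end{cases}$$
For $l=1,2$, the kernel $K_l$ is the periodization of $K_l^\circ$ minus the constant $\hat K_l^\circ(0)/\Theta$. Also, $\|K_3\|_\infty\le10\rho\sqrt{N_0/\Theta}$. Hence we can fix first $\Theta$ and then $\delta>0$ so that
$$\begin{gathered}\eta\Theta\ge4\theta_q,\qquad J\|K_3\|_\infty\le\eta^3,\qquad J\|\hat K_l^\circ(0)\|\le\eta^3\Theta\quad(l=1,2),\\ \delta\Theta\le\eta^2,\qquad\delta\|K_l\|_{L^1(\mathbb T)}\le\eta^3\quad(l=1,2,3).\end{gathered}\tag{7}$$

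Thus $K_3$ is uniformly small, although its multipliers $K_{3,n}$ are large. The large multipliers have the following effect, which will give (F).

**Lemma 2.1.** *For $\operatorname{Re}s\ge0$ and $1\le|n|\le N$, the matrix*
$$L_n(s)=\sum_{l=1}^3\frac{\lambda_lK_{l,n}}{s+\lambda_l}$$
*has no eigenvalue in $[1,\infty)$.*

*Proof.* Each eigenvalue has the form $\zeta'+\zeta''$ with $|\zeta'|\le\Lambda/\max\{1,|s|\}$ and $\zeta''=\pm\mathrm i\rho/(1+s/\lambda_3)$. If $|s|\le\lambda_3$, then $|\operatorname{Im}\zeta''|\ge\rho/2>|\zeta'|$, so the eigenvalue is not real. If $|s|>\lambda_3$, then $|\zeta'|<1/(4\rho)$. An eigenvalue in $[1,\infty)$ would force $|\zeta''|>1/2$, and hence $|\operatorname{Im}\zeta''|\ge|\zeta''|^2/\rho>|\zeta'|$, a contradiction. ∎

The *pulse model* has states $Z_0(t)\in\mathbb R^m$ and $Z_l(t)\in C(\mathbb T,\mathbb R^m)$, $l=1,2,3$, and a parameter $\nu>0$:
$$\begin{gathered}\dot Z_0=\gamma Z_0-\frac\nu\Theta\int_{\mathbb T}M\,d\theta,\qquad\dot Z_l=(\gamma-\lambda_l)Z_l+\lambda_lK_l*M,\\ \|M-D(Z)\|_\infty\le\delta,\qquad Z=Z_0+Z_1+Z_2+Z_3.\end{gathered}\tag{8}$$
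Here $t\mapsto M(t,\cdot)$ is continuous with values in $L^1(\mathbb T)$. For $\xi^0\in\mathcal X_0$ and $X^0=(1,\xi^0)$, the nominal initial values are
$$Z_0^0=H\xi^0,\quad Z_1^0=\sum_ia_iU(\cdot-\theta_i)\iota,\quad Z_2^0=\sum_i\Pi(\cdot-\theta_i)H_iX^0,\quad Z_3^0=0.$$

**Lemma 2.2.** *For every sufficiently small $\eta$ there are $\nu_0,C_0$ with the following property. Let $\nu\ge\nu_0$ and $\xi^0\in\mathcal X_0$, and consider a solution of (8) on $[0,t_1]$ with $\|Z_l(0)-Z_l^0\|_\infty\le\eta^3$ for $l=0,\dots,3$. Then $\|Z_l(t)\|_\infty\le C_0$, and there is an $\varepsilon$-solution $\xi$ with $\xi(0)=\xi^0$ such that, for each $t$,*
$$\|Z(t,\theta)\|<1\quad\text{and}\quad\|Z(t,\theta)-H\xi(t)\|\le2\varepsilon/3$$
*outside a set of $\theta$ of measure at most $\eta\Theta$. The function $\xi$ depends causally and continuously on $\xi^0$ and $M\in C([0,t_1],L^1)$.*

*Proof.* Constants in $O(\cdot)$ are independent of $\eta$, $\nu$ and the solution. Note that $q=O(J)$, that $b_j,c_j=O(\eta^3)$, and that $\sum_j(|b_j|+\|c_j\|)=O(1)$.

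*Step 1: We introduce a moving frame.* The pulses may drift, and $\sigma(t)$ will be their displacement. Put
$$M_j(t,\theta)=M(t,\theta_j+\sigma+\theta)\mathbf 1_{\mathcal I}(\theta),\qquad W^\sharp=\sum_jb_j\iota^\top M_j,\qquad c=\sum_jc_j\int\iota^\top M_j\,d\theta,$$
and define $\sigma$ and $X$ by
$$\dot\sigma=\frac{\lambda_1}2\int\operatorname{sgn}(\theta)W^\sharp\,d\theta,\qquad\dot X=(\gamma-\lambda_2)X+\lambda_2c,\tag{9}$$
with $\sigma(0)=0$ and $X(0)=X^0$. For bounded $M$, the right-hand sides are Lipschitz in $(\sigma,X)$ and in $M\in L^1$. Together with the bound on $M$ below, this gives the asserted dependence of the function $\xi$ defined by $X=X_0(1,\xi)$.

With $t_0=\eta^{-1/4}/\lambda_1$, set
$$\omega=\chi*W^\sharp-U+\lambda_1^{-1}\dot\sigma\,U',$$
$$\tilde U(t,\theta)=\lambda_1\int_{(t-t_0)_+}^te^{-\lambda_1(t-t')}\,\omega\big(t',\theta+\sigma(t)-\sigma(t')\big)\,dt'.$$
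Write $[\![\psi_i]\!]=\sum_i\psi_i(\cdot-\theta_i-\sigma)$, regarded as a function on $\mathbb T$, and $\Delta=Z_0-\hat HX$. Consider the conditions

- (a) $X\in\mathcal Y$;
- (b) $|\sigma(t)-\sigma(t')|\le1/3$ for $(t-t_0)_+\le t'\le t$;
- (c) $|\tilde U|\le\eta^{1/4}$ on $\mathbb R$, and $|\tilde U|\le\eta^{1/2}$ on $E_1$;
- (d) $\|\Delta\|\le\eta$;
- (e) $\big\|Z_1+Z_2+Z_3-[\![a_i(U+\tilde U)\iota+\Pi H_iX]\!]\big\|_\infty\le\eta^2$.

At $t=0$ they hold strictly, with $X$ in the interior of $\mathcal Y$. We assume them on an initial interval and show that they hold strictly there. By continuity they then hold on $[0,t_1]$.

*Step 2: We locate the activity and improve (a).* By (b), $\tilde U$ is supported in $[-19,19]$. Outside the supports of the shifted copies of $\Pi$, which have total measure $2qR\le\eta\Theta$, we have
$$Z=\hat HX+O(\eta).\tag{10}$$
On the $i$th support, but outside the window $\theta_i+\sigma+\mathcal I$, we have
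$$Z=(1-\Pi)\hat HX+\Pi\,\iota\ell_i^\top X+O(\eta^{1/4}).$$
By (N1) and compactness of $\mathcal Y$, it follows that $\|Z\|<1$ and $\|M\|\le\delta$ outside the windows. On $\mathcal I$ we have $\Pi=1+O(\eta^6)$, so
$$M_j=D(\Delta+\zeta_j)+O(\eta^2),\qquad\zeta_j=\big(a_j(U+\tilde U)+\ell_j^\top X\big)\iota.\tag{11}$$
In particular, $M=O(1)$. By (9), (11) and (N3), the left-hand side of (6) is at most $\varepsilon_1/2+O(\eta^{1/4})$. Hence $X$ is in the interior of $\mathcal Y$ and $\xi$ is an $\varepsilon$-solution.

*Step 3: We improve (b) and (c).* By (c), the function $\psi=S(U+\tilde U)-W$ is supported in $E_1$ and bounded by $\eta^{1/2}$. By (11) and (N2), $W^\sharp=W+\psi+O(\eta)$ on $\mathcal I$. Since $W$ is even, $\dot\sigma/\lambda_1=O(\eta^{1/2})$ and
$$\omega=\chi*\psi+\tfrac12U'\int\operatorname{sgn}(\theta')\psi(\theta')\,d\theta'+O(\eta)=O(\eta^{1/2}).$$
For $\theta\in E_2$ and almost all $\theta'\in E_1$ we have $\chi(\theta-\theta')=\operatorname{sgn}\theta\operatorname{sgn}\theta'$ and $U'(\theta)=-2\operatorname{sgn}\theta$. The first two terms therefore cancel on $E_2$, and $\omega=O(\eta)$ there.

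Consequently $\tilde U=O(\eta^{1/2})$ everywhere and, by (b), $\tilde U=O(\eta)$ on $E_1$. The displacement in (b) is $O(\eta^{1/2}\lambda_1t_0)=O(\eta^{1/4})$.

*Step 4: We improve (d).* We have $\dot\Delta=-\frac\nu\Theta\int_{\mathbb T}M+O(1)$. By (11), each pair in (N4) contributes to $\Delta^\top\int_{\mathbb T}M$, up to $O(\eta^2)\|\Delta\|$, the integral over $\mathcal I$ of
$$\Delta^\top\big(D(\zeta_j+\Delta)-D(\zeta_j-\Delta)\big)\ge0.$$
There are at least $J$ pairs with $a_j=\frac27$ and $\ell_j=0$. For these and $|\theta|\le\frac74$, the segment between $\zeta_j\pm\Delta$ lies in $\{\|\zeta\|\ge\frac32\}$, where $D'\ge\frac13I$. Using $\delta\Theta\le\eta^2$, we obtain
$$\Delta^\top\int_{\mathbb T}M\ge J\|\Delta\|\big(2\|\Delta\|-O(\eta^2)\big).$$
For large $\nu_0$, the norm of $\Delta$ decreases whenever it equals $\eta/2$. Thus $\|\Delta\|\le\eta/2$.

*Step 5: We show that*
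$$\begin{gathered}K_1*M=[\![a_i(\chi*W^\sharp)\iota]\!]+O(\eta^3),\\ K_2*M=[\![\Pi H_ic]\!]+O(\eta^3),\qquad K_3*M=O(\eta^3).\end{gathered}\tag{12}$$
By Step 2 and (7), we may replace $M$ by $[\![M_i]\!]$, which is $O(1)$ and has $L^1$ norm $O(J)$. Then (7) gives the claim for $K_3$. Together with $\|K_l^\circ-K_l^*\|_{L^1}\le\eta^3$, it also allows us to replace $K_1,K_2$ by the periodizations of $K_1^*,K_2^*$.

The $(i,j)$ term of $K_l^*$, applied to window $j'$, is $O(\eta^3)$. It is supported within distance $R+11$ of the centre $\sigma+\theta_i-\theta_j+\theta_{j'}$. Distinct centres are at least $4R$ apart on $\mathbb T$.

Suppose $j'\ne j$. Expansions in base $4$ with digits $-1,0,1,2$ are unique, so the centre determines $j$ and $\{i,j'\}$. At most two such terms overlap, and their total is $O(\eta^3)$.

The terms with $j'=j$ give the leading terms in (12). Indeed, the omitted term $j=i$ is $O(\eta^3)$ at each site, and $\Pi*M_j=\Pi\int M_j+O(1/R)$.

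*Step 6: We improve (e).* Since $\gamma-\lambda_l\le-\lambda_l/2$, (12) gives $Z_1=O(1)$ and $Z_3=O(\eta^3)$. Put
$$Y_1=Z_1-[\![a_iU\iota]\!],\qquad Y_2=Z_2-[\![\Pi H_iX]\!].$$
We have $\gamma Z_1=\lambda_1O(\eta^3)$ and $\dot\sigma/R=O(\eta^3)$. For each $\theta$ and almost all $t$, it follows that
$$\partial_tY_1=\lambda_1\big(-Y_1+[\![a_i\omega\iota]\!]+O(\eta^3)\big),\qquad\partial_tY_2=(\gamma-\lambda_2)Y_2+O(\eta^3).$$
Variation of constants gives $Y_2=O(\eta^3)$ and
$$Y_1=[\![a_i\tilde U\iota]\!]+O(\eta^3)+O\big(e^{-\eta^{-1/4}}\big).$$
So the left-hand side of (e) is $O(\eta^3)$.

Conditions (a)–(e) therefore hold on $[0,t_1]$, and all $Z_l$ are $O(1)$. The remaining assertion follows from (10) and $\|\hat HX-H\xi\|\le\varepsilon/2$. ∎

From now on we fix such an $\eta\le\varepsilon/16$, and we take $C_0\ge\|Z_l^0\|_\infty+1$ for all $l$ and $\xi^0$.

## III. Plant design

The state of the plant consists of $y,\dots,y^{(r-1)}$, a vector $Q_0\in\mathbb R^m$, and three $\mathbb R^m$-valued trigonometric polynomials $Q_1,Q_2,Q_3$ on $\mathbb T$ with harmonics $1\le|n|\le N$. With $\hat u=-\mu u/k_r$, the plant is
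$$\boxed{\begin{aligned}\dot Q_0&=-\nu\hat u,\\ \partial_tQ_l&=\tfrac\Theta T\,\partial_\theta Q_l-\lambda_lQ_l+\lambda_l\Theta K_l\hat u,\qquad l=1,2,3,\\ (1+\tau\tfrac d{dt})\,p_r(\tfrac d{dt})y&=Q_0+\textstyle\sum_{l=1}^3Q_l(t,0)-\hat u.\end{aligned}}\tag{13}$$
This is a finite-dimensional time-invariant system of the form (1). It has relative degree $r$ and $\Gamma=\frac\mu{k_r\tau}I$. Its positive parameters are chosen in the order $\mu,\nu,T,\tau$, each depending on the preceding ones.

**Lemma 3.1.** *Let $\mu>0$. For all sufficiently large $\nu$, sufficiently small $T$ and sufficiently small $\tau$, the plant (13) is admissible. Moreover, (3), (13) has a solution with $w=0$ and $y=y_{\rm ref}$ whose internal model state satisfies $\mu\|z_{\rm ref}(0)\|\le C_1/\nu$, where $C_1$ is independent of $\mu,\nu,T,\tau$.*

*Proof.* Put
$$L(s)=\sum_{1\le|n|\le N}L_n(s-2\pi\mathrm in/T),\qquad G(s)=\nu I+s\big(I-L(s)\big).$$
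Fix a closed disc whose interior contains the roots of $\alpha$. For small $T$, neither this disc nor the closed right half-plane contains one of the points $2\pi\mathrm in/T-\lambda_l$. For $s$ in either set, a solution of (13) proportional to $e^{st}$ satisfies
$$\nu\hat u=-sQ_0,\qquad\nu(1+\tau s)p_r(s)y=G(s)Q_0,\tag{14}$$
and $Q_1,Q_2,Q_3$ are determined linearly by $\hat u$. Hence (2) holds at such $s$ if $G(s)$ is invertible.

*Step 1: We consider the disc.* There $L=O(T)$, so $\|G^{-1}\|\le2/\nu$ for large $\nu$ and small $T$. This gives (2) at the roots of $\alpha$.

These roots form the spectrum of $\frac d{dt}$ on $\mathcal R(\alpha)$. We may thus solve (14) with $y=y_{\rm ref}$ and $s$ replaced by $\frac d{dt}$. By Cauchy's formula, for $\tau\le1$ the resulting $\hat u\in\mathcal R(\alpha)$ has norm at most a fixed multiple of $1/\nu$. By minimality, $z(0)\mapsto\tilde Ce^{\tilde At}z(0)$ is an isomorphism onto $\mathcal R(\alpha)$. This gives $z_{\rm ref}$.

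*Step 2: We consider the half-plane $\operatorname{Re}s\ge0$.* We claim that $G(s)$ is invertible and that
$$P(s)=\frac{\alpha(s)}{\beta(s)}\,s\,G(s)^{-1}$$
has no eigenvalue in $(-\infty,-\mu]$.

If $|s|\le\pi/T$, then $L(s)=O(T)$. So $G(s)$ is invertible and
$$P(s)=\Big(\frac s{s+\nu}+\frac{s(\alpha(s)-\beta(s))}{\beta(s)}\,\frac1{s+\nu}\Big)I+O(T).$$
The function $s(\alpha-\beta)/\beta$ is bounded on the half-plane. For large $\nu$, the scalar factor thus has real part at least $-\mu/2$, and the claim follows for small $T$.

If $|s|\ge\pi/T$, all summands of $L(s)$ except at most one are $O(T)$. So $G(s)/s$ is within $O(T)$ of the compact set
$$\{I\}\cup\{I-L_n(s'):\operatorname{Re}s'\ge0,\ 1\le|n|\le N\}.$$
By Lemma 2.1, no matrix in this set has an eigenvalue in $(-\infty,0]$, and the same holds for the inverses. Since $\alpha/\beta=1+O(T)$, the claim follows for small $T$.

*Step 3: We show (F).* For small $\tau$, the matrix $(1+\tau s)P(s)$ has no eigenvalue in $(-\infty,-\mu]$ either. For large $|s|$ this holds for all $\tau$, because $P(s)\to I$ and $|\arg(1+\tau s)|<\pi/2$. For the remaining $s$ it follows by compactness.

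Consider a solution of the frozen loop proportional to $e^{st}$, with $\operatorname{Re}s\ge0$. Since $\dot z=A_\beta z+\tilde Bu$, the input $u$ determines $z$, and $w=\frac{\alpha(s)}{\beta(s)}u$. Now (14) gives
$$\Big((1+\tau s)P(s)+\frac{\mu k}{k_r}I\Big)p_r(s)y=0.$$
For $k\ge k_r$ this forces $y=0$, and then the whole solution vanishes. ∎

## IV. Error dynamics – main results

We first show that the closed loop follows the pulse model.

**Theorem 4.1.** *Fix the data of Section I-B, a target and $\varepsilon>0$. Then there is an admissible plant with the following properties.*

*(i) For each $\xi^0\in\mathcal X_0$ there is a nonempty open set of initial states $x^0$ for which $\|v(0)\|<1$, the closed loop (1), (3), (4) has a global solution with bounded gain, and*
$$\|v-H\xi\|_*\le\varepsilon$$
*for some $\varepsilon$-solution $\xi:[0,\infty)\to\mathcal X$ with $\xi(0)=\xi^0$.*

*(ii) The states $x^0$ can be selected so that $\xi$ depends continuously on $\xi^0$, uniformly on compact time intervals.*

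*Proof.* We may assume $\varepsilon\le\varepsilon_0$. Take the plant (13), and subtract the solution of Lemma 3.1 from all signals. Then (3) and (13) hold with $y$ replaced by $e$, and $z(0)=z^0-z_{\rm ref}(0)$.

*Step 1: We choose the initial states.* Put $f(v)=v/(1-\|v\|^2)$ and
$$h=\frac{\mu\varphi}{k_r}\tilde Cz,\qquad\zeta=\varphi\Big(Q_0+\sum_{l=1}^3Q_l(t,0)\Big),\qquad\Xi=v+\mu f(v)-h-\zeta.$$
In the closed loop,
$$\varphi\hat u=\mu f(v)-h,\qquad\dot v=\gamma v-\Xi/\tau.$$
We admit all $x^0$ with
$$\|v(0)\|<1,\qquad\|\Xi(0)\|<\delta/8,\qquad\|\varphi(0)Q_l(0)-Z_l^0\|_\infty<\eta^3/2\quad(l=0,\dots,3).$$
This set is open. It is nonempty because $v\mapsto v+\mu f(v)$ is a homeomorphism of the open unit ball onto $\mathbb R^m$. For (ii), select $\varphi(0)Q_l(0)=Z_l^0$, $\Xi(0)=0$ and $e(0)=\dots=e^{(r-2)}(0)=0$. This selection is continuous in $\xi^0$.

Steps 2–4 take place on the maximal initial interval on which
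$$\|\Xi\|\le\delta/4,\qquad\varphi\|Q_l\|_\infty\le C_0+2\quad(l=0,\dots,3).\tag{15}$$

*Step 2: We show that the controller acts as a dead zone.* The variable $\hat z=\frac\mu{k_r}z-\frac1\nu\tilde BQ_0$ satisfies
$$\dot{\hat z}=A_\beta\hat z+\tfrac1\nu A_\beta\tilde BQ_0.$$
By (15) and Lemma 3.1, $\|h\|\le C_2(\mu+1/\nu)$, where $C_2$ is independent of $\mu,\nu,T,\tau$. Fix $\mu$ and then a large $\nu\ge\nu_0$ so that $\sqrt\mu+2C_2(\mu+1/\nu)\le\delta/4$.

Both $\mu f(v)$ and $D(v+\mu f(v))$ are parallel to $v$, and
$$\|\mu f(v)-D(v+\mu f(v))\|=\min\{\mu\|f(v)\|,\,1-\|v\|\}\le\sqrt\mu.$$
Therefore
$$\|\varphi\hat u-D(\zeta)\|\le\sqrt\mu+2\|h\|+\|\Xi\|\le\delta/2.\tag{16}$$
In particular, $\hat u$ and $f(v)$ are bounded independently of $T$ and $\tau$. So $v$ stays in a fixed compact subset of the open unit ball, and the solution can be continued as long as (15) holds.

*Step 3: We improve the first bound in (15).* We have
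$$\dot\Xi=(I+\mu f'(v))(\gamma v-\Xi/\tau)-\dot h-\dot\zeta.$$
The matrix $f'(v)$ is symmetric positive definite, and $f'(v),\dot h,\dot\zeta$ are bounded independently of $\tau$. Thus
$$\tfrac12\tfrac d{dt}\|\Xi\|^2\le-\|\Xi\|^2/\tau+C_3\|\Xi\|$$
with $C_3$ independent of $\tau$. For every $T$, all sufficiently small $\tau$ give $\|\Xi\|\le\delta/8$.

*Step 4: We average over one revolution.* Constants in $O(T)$ are now independent of $T$ and $\tau$. Put $\hat Q_0=Q_0$ and $\hat Q_l(t,\theta)=Q_l(t,\theta-\Theta t/T)$ for $l\ge1$. Then
$$\partial_t\hat Q_l=-\lambda_l\hat Q_l+\lambda_l\Theta K_l(\theta-\Theta t/T)\hat u.$$
So all $\hat Q_l$ vary by $O(T)$ over time intervals of length $T$. In particular, for small $T$, (15) holds beyond $t=T$.

Whenever (15) holds on $[0,t+T]$, define
$$Z_l(t)=\frac{\varphi(t)}T\int_t^{t+T}\hat Q_l(t')\,dt',\qquad M(t,\Theta t'/T)=\varphi(t)\hat u(t')\quad(t\le t'<t+T).$$
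These functions satisfy the differential equations in (8) exactly. Moreover,
$$Z(t,\Theta t'/T)=\zeta(t')+O(T),\qquad M(t,\Theta t'/T)=\varphi(t')\hat u(t')+O(T).\tag{17}$$
For small $T$, (16) gives $\|M-D(Z)\|_\infty\le\delta$, and we have $\|Z_l(0)-Z_l^0\|_\infty\le\eta^3$. Lemma 2.2 now yields
$$\varphi\|Q_l\|_\infty\le C_0+O(T)\le C_0+1$$
on the whole interval. Neither bound in (15) is ever reached. The solution is therefore global, with bounded gain.

*Step 5: We estimate the error.* Let $\xi$ be given by Lemma 2.2. By causality it is defined on $[0,\infty)$. We have $v=\zeta-\varphi\hat u+\Xi$, and $\|M\|\le\delta$ wherever $\|Z\|<1$. By (17) and Lemma 2.2,
$$\|v-H\xi\|\le2\varepsilon/3+2\delta+O(T)$$
on each interval of length $T$, except on a fraction of at most $\eta$ of it. On that fraction, $\|v-H\xi\|\le2$. Since $\delta\le\eta\le\varepsilon/16$, assertion (i) follows for small $T$.

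On compact time intervals, $\hat u$ and hence $M$ depend continuously on $x^0$. The last assertion of Lemma 2.2 gives (ii). ∎

We now choose a target whose initial state can encode an arbitrary signal.

**Theorem 4.2.** *Fix the data of Section I-B and $\varepsilon,C_g>0$. Then there is one admissible plant with the following property. For every $g:[0,\infty)\to\mathbb R^m$ with $\|g\|_\infty\le1$ and Lipschitz constant at most $C_g$, there are an initial state $x^0$ and a $C^1$ function $\vartheta$ with $\vartheta(0)=0$ and $|\dot\vartheta-1|\le\varepsilon$ such that the closed loop has a global solution with bounded gain and*
$$\|v-g\circ\vartheta\|_*\le\varepsilon.$$

*Proof.* We may assume $\varepsilon<1$. Put $T_0=\varepsilon/(8C_g)$.

*Step 1: We construct a target.* Choose finitely many points $g_j$ in the open unit ball that form an $\varepsilon/8$-net of the closed ball. Choose $\varrho\in(\max_j\|g_j\|,1)$ and disjoint nondegenerate compact intervals $\mathcal J_j\subset[-\frac12,\frac12]$. Let $\mathcal A:\mathbb R\to[-1,1]$ be Lipschitz, with the values $-1$ and $1$ at the endpoints of each $\mathcal J_j$. Let $\mathcal G:\mathbb R\to\operatorname{conv}\{g_j\}$ be Lipschitz and equal to $g_j$ on $\mathcal J_j$.

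On $\mathbb C\times\mathbb R\times\mathbb R\times\mathbb R^m$, consider
$$\begin{aligned}\dot\xi_1&=(2\pi\mathrm i/T_0+1-|\xi_1|^2)\xi_1,&\dot\xi_2&=\lambda(-\operatorname{Im}\xi_1)_+(\xi_3-\xi_2),\\ \dot\xi_3&=\lambda(\operatorname{Im}\xi_1)_+(\mathcal A(\xi_2)-\xi_3),\qquad&\dot\xi_4&=\lambda(\operatorname{Im}\xi_1)_+(\mathcal G(\xi_2)-\xi_4),\end{aligned}$$
with $H\xi=\xi_4$ and
$$\mathcal X_0=[\tfrac12,2]\times[-2,2]^2\times\{\|\xi_4\|\le\varrho\},\qquad\mathcal X=\{|\xi_1|,|\xi_2|,|\xi_3|\le3,\ \|\xi_4\|\le\tfrac{1+\varrho}2\}.$$

Along an exact solution from $\mathcal X_0$, the variable $\xi_1$ makes one revolution in time $T_0$ and returns to $(\frac12,2)$. In the first half of the revolution, $\xi_2$ is constant and $(\xi_3,\xi_4)$ moves along a straight line towards $(\mathcal A(\xi_2),\mathcal G(\xi_2))$. In the second half, $(\xi_3,\xi_4)$ is constant and $\xi_2$ moves towards $\xi_3$. The remaining distances tend to zero uniformly as $\lambda\to\infty$.

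Fix a large $\lambda$. By Gronwall's inequality there is $\varepsilon'\in(0,\varepsilon/2]$ such that every $\varepsilon'$-solution from $\mathcal X_0$ has the following properties during its first revolution:

- it stays in the interior of $\mathcal X$ and ends in $\mathcal X_0$;
- $\vartheta=\frac{T_0}{2\pi}\arg\xi_1$, with the continuous argument, satisfies $|\dot\vartheta-1|\le\varepsilon$;
- $\xi_2$ ends within $\frac12$ of $\mathcal A(\xi_2(0))$, and $\xi_4$ ends within $\varepsilon/8$ of $\mathcal G(\xi_2(0))$;
- $\xi_4$ stays within $\varepsilon/8$ of the segment joining its initial and final values.

By induction, the corresponding statements hold for every revolution. So we have a target, and we apply Theorem 4.1 with accuracy $\varepsilon'$.

*Step 2: We encode $g$.* For $n\ge-1$, choose $j_n$ with $\|g_{j_n}-g((n+1)T_0)\|\le\varepsilon/8$. For $a\in\mathcal J_{j_0}$, let $\xi$ be the $\varepsilon'$-solution selected in Theorem 4.1(ii) for $\xi^0=(1,a,0,g_{j_{-1}})$. Put $t_n=\vartheta^{-1}(nT_0)$ and $\pi_n(a)=\xi_2(t_n)$. Each $\pi_n$ is continuous, and $\pi_0$ is the identity.

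Suppose that $\pi_n$ maps a compact interval onto $\mathcal J_{j_n}$. On this interval, $\pi_{n+1}$ takes a value at most $-\frac12$ and a value at least $\frac12$. It therefore maps a compact subinterval onto $\mathcal J_{j_{n+1}}$. The resulting nested intervals have a common point $a$.

For this $a$ we have $\|\xi_4(t_n)-g(nT_0)\|\le\varepsilon/4$ for all $n\ge0$. Since $C_gT_0=\varepsilon/8$, it follows that $\|\xi_4-g\circ\vartheta\|_\infty\le\varepsilon/2$. Together with $\|v-\xi_4\|_*\le\varepsilon/2$, this proves the theorem. ∎

These results are consistent with [6, Thm. 4.2], where $k_r$ is chosen after the plant. They show that the threshold in that theorem cannot be replaced by the stability threshold of the frozen loops.

## V. Illustrative examples

Take $m=1$, $r=2$ and the tuning used in [6]: $\alpha(s)=s^3+(10\pi)^2s$, $k_1=74.13$, $k_2=100$ and $1/\varphi(t)\to10.4$. The constraint $|v|<1$ alone gives
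$$\limsup_{t\to\infty}|e(t)|\le10.4/74.13\approx0.14.$$
For $|g_0|<1$, apply Theorem 4.1 to $\dot\xi=g_0-\xi$ with $H=1$. By (5), for an open set of initial states, the error eventually stays within any prescribed distance of $10.4\,g_0/74.13$. The bound is therefore sharp over the admissible plants, even though the internal model contains an integrator and every frozen gain removes the error exponentially.

A scalar field $V$ with several sinks gives one plant with any finite number of such offsets, each occurring for an open set of initial states. The Lorenz equations, with a trapping ellipsoid and a suitably scaled $H$, are also a target.

**Remark 5.1 (Choice of norm).** The norm $\|\cdot\|_*$ cannot be replaced by the supremum norm. Let $m=1$ and take any admissible plant. By the proof of [6, Thm. 4.2], the error system with output $e_r$ is minimum phase with relative degree one. It can thus be written as
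$$\dot e_r=A_1e_r+A_2x_2+\Gamma w,\qquad\dot x_2=A_3e_r+A_4x_2,$$
with $A_4$ Hurwitz. Put $a=A_1-A_2A_4^{-1}A_3$. By (F), the sign of the closed-loop determinant gives $a<\Gamma k_r$. The bounded function $e_r-A_2A_4^{-1}x_2$ has derivative $(a-\Gamma k(t))e_r$. Hence $v$ cannot stay above a positive constant.

**Remark 5.2 (Distance to the funnel boundary).** By (11), $\|M\|$ is close to $5/7$ on the pulses with $a_j=2/7$ and $\ell_j=0$. So $\mu\|f(v)\|\ge1/2$, and hence $k(t)\ge k_r/(2\mu)$, at some time in every interval of length $T$. Here $\mu$ can be arbitrarily small. An internal model and (F) thus guarantee no plant-independent distance from the boundary, even asymptotically; compare [6, Rem. 5.1].

**Remark 5.3 (Limitations).** The plants (13) have very high order and widely separated time scales. We have not determined which error dynamics are possible at a given order, nor whether the time change in Theorem 4.2 can be removed.

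## References

[1] A. Ilchmann, E. P. Ryan, C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.* 7, 2002.

[2] T. Berger, A. Ilchmann, E. P. Ryan, "Funnel control – a survey," *Annu. Rev. Control* 60, 101024, 2025.

[3] A. Ilchmann, E. P. Ryan, "Asymptotic tracking with prescribed transient behaviour for linear systems," *Int. J. Control* 79, 2006.

[4] J. G. Lee, S. Trenn, "Asymptotic tracking via funnel control," *Proc. 58th IEEE Conf. Decis. Control*, 2019.

[5] T. Berger, A. Ilchmann, E. P. Ryan, "Funnel control of nonlinear systems," *Math. Control Signals Syst.* 33, 2021.

[6] T. Berger, C. M. Hackl, S. Trenn, "Asymptotic tracking by funnel control with internal models," arXiv:2310.15544, 2023.

[7] R. E. Fitts, "Two counterexamples to Aizerman's conjecture," *IEEE Trans. Autom. Control* 11, 1966.

[8] N. E. Barabanov, "On the Kalman problem," *Siberian Math. J.* 29, 1988.

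[9] J. Bernat, J. Llibre, "Counterexample to Kalman and Markus–Yamabe conjectures in dimension larger than 3," *Dyn. Contin. Discrete Impuls. Syst.* 2, 1996.

[10] N. V. Kuznetsov, O. A. Kuznetsova, D. V. Koznov, R. N. Mokaev, B. Andrievsky, "Counterexamples to the Kalman conjectures," *IFAC-PapersOnLine* 51(33), 2018.

[11] V. Citro, G. Petrillo, D. Sornette, "Chaos without local spectral instability in a kicked oscillator," arXiv:2611.15525, 2026.

[12] I. M. Y. Mareels, R. R. Bitmead, "Non-linear dynamics in adaptive control: chaotic and periodic stabilization," *Automatica* 22, 1986.

[13] K. Funahashi, Y. Nakamura, "Approximation of dynamical systems by continuous time recurrent neural networks," *Neural Networks* 6, 1993.

[14] S. A. Vakulenko, "Dissipative systems generating any structurally stable chaos," *Adv. Differential Equations* 5, 2000.

[15] L. Appeltant et al., "Information processing using a single dynamical node as complex system," *Nat. Commun.* 2, 468, 2011.

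[16] F. Stelzer, A. Röhm, R. Vicente, I. Fischer, S. Yanchuk, "Deep neural networks using a single neuron: folded-in-time architecture using feedback-modulated delay loops," *Nat. Commun.* 12, 5164, 2021.

[17] S. Amari, "Dynamics of pattern formation in lateral-inhibition type neural fields," *Biol. Cybern.* 27, 1977.

[18] M. S. Branicky, "Universal computation and other capabilities of hybrid and continuous dynamical systems," *Theoret. Comput. Sci.* 138, 1995.

[19] W. Rudin, "Some theorems on Fourier coefficients," *Proc. Amer. Math. Soc.* 10, 1959.

[20] M. Leshno, V. Ya. Lin, A. Pinkus, S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks* 6, 1993.
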